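# Hardness of optimizing nested classical iterative methods for linear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Nested block Gauss-Seidel methods for an M-matrix converge for any numbers of inner iterations, and one would like to choose these numbers, and the splittings, so as to minimize the work. We show that for sparse nonsymmetric M-matrices of order $n$ it is NP-hard to approximate the least work within any constant factor. If 3SAT has no subexponential algorithms, then no polynomial time algorithm comes within a factor $n^{c/\ln\ln n}$, for some $c>0$. The same holds for iterative block Gauss-Seidel with prescribed blocks of order at most two, when only the numbers of inner iterations, which may vary with the block and the outer step, are to be chosen. Assuming also the Unique Games Conjecture, the factor $\kappa^{1-\varepsilon}$ cannot be attained, where $\kappa=\|A^{-1}\|_\infty$ and $A$ is diagonally dominant with unit diagonal. Point Gauss-Seidel attains $4\kappa$. The proofs use a new composition theorem, by which lower bounds on the work multiply when one system is nested inside another.

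*Subject classifications:* AMS(MOS): 65F10, 68Q17; CR: G1.3.

## 1 Introduction

We study the work needed by classical iterative methods to solve

$$Ax=b,\qquad A=I-P,\tag{1}$$

where $P\ge0$ has zero diagonal, row sums at most one, and spectral radius less than one. Thus $A$ is a diagonally dominant nonsingular M-matrix. We denote its order by $n$ and put $\kappa=\|A^{-1}\|_\infty$, which is the condition number up to a factor of two.

In a nested method the systems that arise in an outer iteration are solved approximately by inner iterations, and so on recursively. For block Gauss-Seidel splittings the method is described by an ordered tree with leaves $1,\dots,n$. Each interior node $\beta$ stands for a diagonal block and carries a number $p_\beta\ge1$ of iterations. An outer step is one call of the following procedure at the root.

**Algorithm 1.1 (Nested Block Gauss-Seidel).**

```
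iterate(β):
    if β is the leaf i then  x_i := b_i + (Px)_i
    else repeat p_β times:
        for each child β' of β, in order:  iterate(β')
```

The method is *stationary* if $p_\beta$ is the same at every call, and *dynamic* otherwise. *Iterative block Gauss-Seidel* is the case of a single level of blocks, where block $i$ receives $p_{ik}$ point Gauss-Seidel iterations in outer step $k$.

Nichols [15] proved that two-stage methods converge when the inner iterations are sufficiently many. Lanzkron, Rose and Szyld [14] showed that, for suitable regular splittings, nested methods converge for all numbers of inner iterations, stationary or dynamic, and that in the stationary case the spectral radius is monotone in the number of inner iterations. They regarded this as a first step toward a strategy for finding the optimal numbers. Since more inner iterations also cost more, such a strategy must minimize the work for a given reduction of the error.

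The convergence and comparison theory has since been extended to H-matrices, asynchronous methods and Hermitian matrices [2, 7, 8]. Giladi, Golub and Keller [9] optimized the inner tolerances of the Chebyshev method with respect to an error bound, and Greenberg and Vanderbei [10] gave heuristics for ordering the unknowns. We know of no earlier result on the complexity of finding a nearly optimal nested method.

We show that, under standard complexity assumptions, no efficient general strategy exists. In Theorem 5.1 we construct sparse matrices for which it is hard to decide between two alternatives. In the first, some stationary nested method is fast. In the second, *every* relaxation method is slow, whether it is nested, dynamic, chaotic or adaptive. It follows that the least work cannot be approximated in polynomial time within any constant factor unless P = NP. Nor can it be approximated within $n^{c/\ln\ln n}$, a factor which exceeds every power of $\ln n$, unless 3SAT has subexponential algorithms.

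In Sect. 6 we obtain the same conclusions when the splittings are prescribed and only the $p_{ik}$ are free. This is the problem posed by Algorithm 1.1 of [14]. In Sect. 7 we assume in addition the Unique Games Conjecture and determine the best possible exponent of $\kappa$. Point Gauss-Seidel is always within a factor $4\kappa$ of the optimum, and no polynomial time strategy guarantees $\kappa^{1-\varepsilon}$, even when $\kappa\ge n^{c/\ln\ln n}$.

The main tool is the composition theorem of Sect. 4. It shows that a constant loss at one level of nesting can be forced to recur at every level. The probabilistic reading of relaxation that we use is classical; see [10]. Lower bounds for arbitrary relaxation sequences on particular graphs were obtained in [5] and [6]. Amplifying a gap by a product construction is also a familiar device, and the closest instance is the work of Jiang and Li [12] on common supersequences. There the strings are arbitrary, whereas ours must be the paths of a Markov chain. Likewise, the hardness results of Tsitsiklis and Blondel [18] for the decay of matrix products concern general sets of matrices, not the relaxations of one M-matrix.

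Our results are worst case statements about relaxation methods, as defined in Sect. 2. By other means M-matrix systems can be solved in nearly linear time [1]. We do not treat the narrower problem in which the tree is prescribed and the method must also be stationary.

## 2 Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. By $\mathrm{nz}(A)$ we denote the number of nonzero entries of $A$. A matrix as in (1) is *admissible* if it is irreducible and has rational entries.

**Definition 2.1.** A *relaxation method* is a sequence of steps

$$x_i:=(1-\omega)y_i+\omega\,(b+Py)_i ,$$

where $0\le\omega\le1$ and each $y_j$ is a convex combination of the values that $x_j$ has had so far. The index $i$, the parameter $\omega$ and the combinations may be chosen freely at each step. The *work* of the step is the number of nonzeros in row $i$ of $A$.

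This includes Algorithm 1.1, stationary or dynamic, its Jacobi and overlapping variants, SOR with $\omega\le1$, Southwell's method, and chaotic relaxation [3]. It excludes overrelaxation, Krylov acceleration and the factorization of blocks. The lower bounds in our theorems charge only one unit per step. They therefore remain valid when partial sums are stored and reused, as is usual in inner iterations.

Let $\mathrm{opt}(A)$ be the least work with which a relaxation method reduces the initial error $\mathbf 1$ to norm at most $1/4$. For a fixed sequence of steps the error propagation matrix is nonnegative, so $\mathbf 1$ is the worst initial error of norm one.

**Definition 2.2.** The matrix $A$ is *$W$-fast* if some stationary nested block Gauss-Seidel method has work at most $W$ per outer step and an iteration matrix $T$ with $\|T\|\le3/4$. It is *$W$-slow* if, for every relaxation method with initial error $\mathbf 1$ and every $t$, the error after $t$ steps satisfies

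$$\|e_t\|\ge\tfrac12\,4^{-t/W}.$$

Since $(3/4)^5<1/4$,

$$A\text{ is }W\text{-fast}\ \Rightarrow\ \mathrm{opt}(A)\le5W,\qquad A\text{ is }W\text{-slow}\ \Rightarrow\ \mathrm{opt}(A)\ge W/2.\tag{2}$$

The asymptotic rate of convergence per unit of work is at least $\ln(4/3)/W$ for some method in the first case, and at most $(\ln4)/W$ for every method in the second. Hence our results for $\mathrm{opt}(A)$ hold for the best asymptotic rate as well.

We use two known reductions. Part (a) is from Feige et al. [4], building on Petrank [17]. Part (b) is from Guruswami et al. [11]. Their graphs carry weights, and rounding the weights gives multigraphs at the price of an arbitrarily small change in $\gamma$.

**Lemma 2.3.** (a) *There are a constant $\gamma_0\in(0,1)$ and a polynomial time map from 3SAT formulas to 5-regular graphs with the following property. If the formula is satisfiable, the graph is 3-colorable. Otherwise every coloring with three colors leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

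(b) *Assume the Unique Games Conjecture. For each $\gamma>0$ there is a polynomial time map from 3SAT formulas to directed multigraphs without loops with the following property. If the formula is satisfiable, then in some ordering of the vertices at least a fraction $1-\gamma$ of the arcs point forward. Otherwise at most a fraction $\frac12+\gamma$ do so in any ordering.*

A proof of the Unique Games Conjecture [13] has been announced in [16]. We keep it as an explicit assumption and use it only in Sect. 7. The absence of subexponential algorithms means the following weak form of the exponential time hypothesis.

**(H)** *There is $\zeta>0$ such that no algorithm decides 3SAT formulas of size $s$ in time $2^{O(s^\zeta)}$.*

## 3 Comparison theorem

In this section we reduce all relaxation methods to words, by a standard monotonicity argument. Let $R_i$ be the identity matrix with row $i$ replaced by row $i$ of $P$. For a word $\sigma=i_1\dots i_t$ put $R(\sigma)=R_{i_1}\cdots R_{i_t}$. This is the iteration matrix of the Gauss-Seidel steps $i_t,\dots,i_1$, performed in that order.

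Imagine a walker on the states $1,\dots,n$ who reads $\sigma$ from left to right. When it is at $i$ and reads the letter $i$, it moves to $j$ with probability $P_{ij}$ and disappears with the remaining probability. Other letters have no effect. Then $(R(\sigma)\mathbf 1)_i$ is the probability that a walker started at $i$ is still present after reading $\sigma$.

The *walk* from $i$ is the sequence of all states, beginning with $i$, that the Markov chain $P$ visits before it disappears. We say that $\sigma$ *contains* a sequence if the latter is a subsequence of $\sigma$, not necessarily contiguous. Thus

$$1-(R(\sigma)\mathbf 1)_i=\Pr[\sigma\text{ contains the walk from }i].\tag{3}$$

In particular, inserting letters into $\sigma$ cannot increase $\|R(\sigma)\|$.

**Theorem 3.1 (Comparison Theorem).** *Let a relaxation method with initial error $\mathbf 1$ use the indices $i_1,i_2,\dots$, and let $f_t=R(i_t\dots i_1)\mathbf 1$. Then $f_t\le f_{t-1}$ and $e_t\ge f_t$ for all $t\ge 1$.*

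*Proof.* The first inequality follows from (3). Suppose that $e_r\ge f_r$ for all $r<t$. Then all earlier errors are at least $f_{t-1}$, and hence so is the error of the vector $y$ used in step $t$. For $i=i_t$,

$$(e_t)_i\ge(1-\omega)(f_{t-1})_i+\omega(Pf_{t-1})_i\ge(f_t)_i .$$

The other components of $e$ and $f$ do not change. □

**Corollary 3.2.** *Point Gauss-Seidel, in any ordering, reduces the error $\mathbf 1$ to norm at most $1/4$ with work at most $4\kappa\,\mathrm{nz}(A)\le4\kappa\,\mathrm{opt}(A)$.*

*Proof.* The expected length of the walk from $i$ is $(A^{-1}\mathbf 1)_i\le\kappa$. A word made of $\lfloor4\kappa\rfloor$ sweeps contains every walk of length at most $4\kappa$, so (3) and Markov's inequality give the first bound. Any method that achieves the reduction must relax every row, so $\mathrm{opt}(A)\ge\mathrm{nz}(A)$. □

## 4 Composition of linear systems

We now construct the matrices used in the rest of the paper. A *network* is a finite set of states with a nonnegative transition matrix, an *entry*, an *exit*, and a subset of *marked* states. The row of the exit is zero, all other rows sum to one, and every state lies on a path from the entry to the exit. The walk of a network is the walk from its entry.

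**Definition 4.1.** A *pattern* consists of a finite set $V$ of vertices, positive integers $d_v$ with sum $N\ge2$, a number $K\ge2$, and a matrix $B\ge0$ indexed by $V$. We require that $B$ have zero diagonal, at most $7N$ nonzeros, and row sums at most $1-1/K$.

The *sites* are the $N$ pairs $(v,j)$ with $1\le j\le d_v$. The *site walk* starts at a uniformly distributed site, moves from $(v,j)$ to $(w,k)$ with probability $B_{vw}/d_w$, and stops with the remaining probability. The pattern is *$(a,\varphi)$-resistant*, where $a>0$ and $0<\varphi\le1$, if every word of fewer than $aN$ sites contains the site walk with probability at most $1-\varphi$.

From any start the site walk has expected length at most $K$.

Given a pattern and a network $G$, a *stage* consists of one copy of $G$ for each site, together with new unmarked states $\mathrm{in}$, $\mathrm{out}$, and $v^-,v^+$ for $v\in V$. The new transitions are as follows.

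| from | to | probability |
|---|---|---|
| $\mathrm{in}$ | $v^-$ | $d_v/N$ |
| $v^-$ | entry of copy $(v,j)$ | $1/d_v$ |
| exit of copy $(v,j)$ | $v^+$ | $1$ |
| $v^+$ | $w^-$ | $B_{vw}$ |
| $v^+$ | $\mathrm{out}$ | $1-\sum_wB_{vw}$ |

A stage is a network with entry $\mathrm{in}$ and exit $\mathrm{out}$. The copies visited by its walk form a site walk.

Fix an integer $S\ge1$. Starting from a network $G_0$, let $G_\ell$ consist of $S$ stages built from $G_{\ell-1}$ and connected in series, the exit of each leading with probability one to the entry of the next. For $L\ge1$, let $P$ be the transition matrix of $G_L$ with one transition added, of probability $1/2$, from the exit to the entry. Put $A_L=I-P$. For the choices of $G_0$ and the rational patterns used below, $A_L$ is admissible.

Except in Sect. 6, $G_0$ is a single marked state, which is both entry and exit. A stage has at most $3N$ new states, and their rows in $A_L$ have at most $12N+3\le14N$ nonzeros in all. Summing geometric series with ratio $1/(SN)\le1/2$ gives

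$$(SN)^L\le n\le7(SN)^L,\qquad \mathrm{nz}(A_L)\le30(SN)^L\le 30n.\tag{4}$$

If $k_\ell$ is the largest expected length of a walk from a state of $G_\ell$, then $k_\ell\le S(2+K(k_{\ell-1}+2))\le5SKk_{\ell-1}$. Hence

$$\kappa\le2(5SK)^L.\tag{5}$$

A relaxation method may interleave its steps in different copies in any way, and may leave work in a copy unfinished. The next theorem shows that the lower bounds multiply nevertheless. Given $\theta\in(0,1)$, call a network *$W$-hard* if every word with fewer than $W$ marked letters contains its walk with probability at most $\theta$. A single marked state is 1-hard.

**Theorem 4.2 (Composition Theorem).** *Let the pattern be $(a,\varphi)$-resistant, let $0<\xi<1$, and put*

$$\theta=\frac{\varphi}{2K},\qquad S=\Big\lceil\frac{2}{\xi\varphi}\ln\frac1\theta\Big\rceil .\tag{6}$$

*If $G_0$ is $W_0$-hard, then $G_\ell$ is $W_\ell$-hard for every $\ell$, and $A_L$ is $W_L$-slow, where*

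$$W_\ell=W_0\big((1-\xi)\,aSN\big)^\ell .$$

*Proof.* The proof has three parts. In the first two we assume that $G_{\ell-1}$ is $W$-hard, with $W=W_{\ell-1}$.

*Part 1: one stage.* Let $\sigma$ have fewer than $aNW$ marked letters in a given stage. Number the marked letters of each copy of $G_{\ell-1}$ separately, from left to right. Call those whose number is a multiple of $\lceil W\rceil$ the *ticks* of that copy. Replacing each tick by its site and deleting all other letters gives a word $u$ of fewer than $aN$ sites.

Let the walker start at $\mathrm{in}$ and read $\sigma$. The *stretch* of a visit to a copy consists of the letters read after arrival at its entry, up to and including the letter that moves the walker out of its exit. Call the visit *free* if it is completed and its stretch includes no tick of that copy.

Condition on the history up to the arrival. The letters that precede the next tick of the copy, or the end of $\sigma$ if there is no such tick, form a fixed word with at most $\lceil W\rceil-1<W$ marked letters of the copy. The visit is free only if this word contains a fresh walk of $G_{\ell-1}$. This has probability at most $\theta$. The expected number of visits is at most $K$, so a free visit occurs with probability at most $K\theta=\varphi/2$.

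Suppose that the walker leaves the stage and no visit is free. The stretches are disjoint and occur in the order of the visits, and each includes a tick of the copy visited. Hence $u$ contains the site walk. By resistance, $\sigma$ contains the walk of the stage with probability at most $(1-\varphi)+\varphi/2=1-\varphi/2$.

*Part 2: the series.* Let $\sigma$ have fewer than $(1-\xi)aSNW$ marked letters in $G_\ell$. Then more than $\xi S$ stages have fewer than $aNW$ of them. If $\sigma$ contains the walk of $G_\ell$, it contains the walk of each stage, and these walks are independent. By Part 1 the probability is at most

$$(1-\varphi/2)^{\xi S}\le e^{-\xi\varphi S/2}\le\theta .$$

Thus $G_\ell$ is $W_\ell$-hard.

*Part 3: the matrix $A_L$.* Given a word of $t$ letters, define ticks for the single network $G_L$, using $W_L$. There are at most $t/W_L$ of them. We claim that a walker placed at the entry, at a position of the word with at most $k$ ticks ahead, survives to the end with probability at least $\frac12 4^{-k}$.

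With probability at least $1-\theta\ge1/2$ its first visit to $G_L$ is not free. In that event either the visit is never completed and the walker survives, or the visit is completed with at most $k-1$ ticks ahead. The second case cannot occur if $k=0$. When it occurs, the walker returns to the entry with probability $1/2$, independently of the visit. The claim follows by induction on $k$. By Theorem 3.1, $A_L$ is $W_L$-slow. □

We next describe the nested methods that will be fast on $A_L$. Fix an ordering of $V$ and positive integers $p_\ell,r_\ell$. Let $\sigma_0$ be the single letter of $G_0$. A *sweep* of a stage of $G_\ell$ is the word consisting of

1. the letter $\mathrm{in}$;
2. for each $v$ in order: the letter $v^-$, the word $\sigma_{\ell-1}$ in each copy $(v,j)$, and the letter $v^+$;
3. the letter $\mathrm{out}$.

Writing $\pi_j$ for the sweep of stage $j$, put

$$\sigma_\ell=\big(\pi_1^{p_\ell}\pi_2^{p_\ell}\cdots\pi_S^{p_\ell}\big)^{r_\ell}.$$

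Read backwards, $\sigma_L$ is one outer step of a stationary method of the form of Algorithm 1.1, with a tree of depth $2L$. The work $c_\ell$ of $\sigma_\ell$ satisfies $c_0=2$ and $c_\ell\le p_\ell r_\ell SN(c_{\ell-1}+14)$. Hence

$$c_L\le30(SN)^L\prod_{\ell=1}^Lp_\ell r_\ell .\tag{7}$$

Let a walker in $G_\ell$ read $\sigma_\ell$ repeatedly. Its *delay* is the number of readings at whose end it is still in $G_\ell$. A *descent* is a move from $v^+$ to $w^-$ with $w$ earlier than $v$ in the ordering.

**Lemma 4.3.** (a) *Let a walker start anywhere in a stage and read its sweep repeatedly. Let $X$ be the number of sweeps at whose end it is still in the stage. Then $X$ is the number of descents plus the sum of the delays in the copies visited. Given the sequence of sites, these delays are independent, and all except possibly the first are delays from the entry.*

(b) *If, from every state of $G_L$, the delay is positive with probability at most $1/2$, then $\|R(\sigma_L)\|\le3/4$ for the matrix $A_L$.*

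*Proof.* (a) A walker that arrives at $v^-$, at the entry of a copy, at $v^+$ or at $\mathrm{out}$ finds the letter or word belonging to that place later in the same sweep, unless it has just made a descent. After a descent it waits for the next sweep. Each sweep presents $\sigma_{\ell-1}$ exactly once to each copy. So each sweep counted by $X$ corresponds either to a descent or to one unit of delay in a copy. The delay of a visit depends only on the walk inside the copy, and these walks are independent of each other and of the sequence of sites.

(b) With probability at least $1/2$ the walker reads the letter of the exit while at the exit. It then disappears with probability $1/2$. □

## 5 Hardness of optimal nested iteration

We can now prove the main result.

**Theorem 5.1.** *There are constants $g>1$ and $C$ with the following property. From a 3SAT formula of size $s\ge2$ and an integer $L\ge1$ one can construct, in time $s^{O(L)}$, a number $W$ and an admissible matrix $A$ of order $n\ge2^L$, with $\mathrm{nz}(A)\le30n$ and $\kappa\le C^L$, such that*

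(a) *if the formula is satisfiable, then $A$ is $30W$-fast;*

(b) *if it is not, then $A$ is $g^LW$-slow.*

The pattern will come from a graph, through the following lemma.

**Lemma 5.2.** *Let $H$ be a graph without isolated vertices whose independent sets have at most $\alpha$ elements. Let $u$ be a word in its vertices and let $D\ge1$ be an integer. Call $v$ finished if $u$ contains every path of $H$ that starts at $v$ and has $D$ vertices, repetitions allowed. If $F$ vertices are finished, then $u$ has at least $D(F-\alpha)$ letters.*

*Proof.* Build $u$ from right to left. At each moment let $h_v$ be the largest $k$ such that the current suffix contains all paths with $k$ vertices from $v$. Initially $h_v=0$, and these numbers never decrease. Prefixing the letter $v$ sets $h_v$ to $1+\min_{w\sim v}h_w$ and leaves the other numbers unchanged.

Say that $v$ *skips* $k$ if at some step $h_v$ jumps from below $k$ to above $k$. At that step every neighbor $w$ of $v$ has $h_w\ge k$, so $w$ cannot skip $k$ later. The vertices that skip $k$ therefore form an independent set. Thus for each $k=1,\dots,D$ there are at least $F-\alpha$ vertices $v$ for which some letter raises $h_v$ to exactly $k$. Distinct pairs $(v,k)$ require distinct letters. □

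*Proof of Theorem 5.1.* Let $H_0$ be the graph of Lemma 2.3(a), with $N_0$ vertices. As in a classical reduction, let $H$ be its Cartesian product with a triangle. Its vertices are the pairs $(v,c)$ with $c\in\mathbb Z_3$. Two pairs are adjacent if they have the same $v$ and different $c$, or the same $c$ and adjacent $v$. The graph $H$ is 7-regular and has $N=3N_0$ vertices.

If $\chi$ is a proper 3-coloring of $H_0$, then $\chi(v)+c$ is one of $H$. Conversely, an independent set of $H$ of size $N_0-k$ is a proper 3-coloring of all but $k$ vertices of $H_0$. Any extension of this coloring has at most $5k$ monochromatic edges out of $5N_0/2$. For an unsatisfiable formula this forces $k\ge\gamma_0N_0/2$. The independent sets of $H$ then have size at most

$$\alpha=(\tfrac13-4\xi)N,\qquad\text{where }\xi=\gamma_0/24 .$$

Let $y,D\ge2$ be integer constants, to be fixed in Part 3. Take the pattern on the vertices of $H$ with $d_v=1$, $K=2$, and $B$ equal to $\eta=1/(28y^2)$ times the adjacency matrix. The row sums of $B$ are $1/(4y^2)$. Put

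$$a=(\tfrac23+3\xi)D,\qquad\varphi=\xi\eta^{D-1},$$

and define $\theta$ and $S$ by (6). Let $p$ be the least integer with

$$y^{3p}\ge8Sy^5.\tag{8}$$

The reduction outputs $A=A_L$ and $W=(pSN)^L$. The bounds on its running time and on $n$, $\mathrm{nz}(A)$ and $\kappa$ follow from (4) and (5).

*Part 1: unsatisfiable formulas.* By Lemma 5.2, a word of fewer than $aN$ letters finishes fewer than $aN/D+\alpha=(1-\xi)N$ vertices. So with probability at least $\xi$ the site walk starts at an unfinished vertex. It then follows, with probability at least $\eta^{D-1}$, a path that the word does not contain. The pattern is thus $(a,\varphi)$-resistant. By Theorem 4.2, $A$ is $((1-\xi)aSN)^L$-slow, and

$$(1-\xi)a\ge(\tfrac23+2\xi)D.\tag{9}$$

*Part 2: satisfiable formulas.* Order the vertices of $H$ by the classes of a proper coloring with colors $1,2,3$. Take $p_\ell=p$ and $r_\ell=1$. We show by induction on $\ell$ that, from every state of $G_\ell$, the delay is positive with probability at most

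$$\delta=1/(2y^3).$$

In $G_0$ the delay is zero. Assume the claim for $\ell-1$. The delay $Y$ of any visit to a copy then satisfies $\Pr[Y\ge j]\le\delta^j$, so that

$$\mathbb E\,y^{3Y}\le\sum_{j\ge0}(\delta y^3)^j=2 .$$

Suppose that a walker in a stage visits $k$ vertices of $H$, counting the one at which it starts, if any, and makes $d$ descents. A descent lowers the color by at least one, and each of the other $k-1-d$ moves raises it by at most two. Hence $d\le2(k-1-d)+2$, that is, $3d\le2k$. The probability of visiting exactly $k$ vertices is at most $(4y^2)^{1-k}$. By Lemma 4.3(a),

$$\mathbb E\,y^{3X}\le\sum_{k\ge1}(4y^2)^{1-k}\,y^{2k}\,2^k=4y^2 .$$

This bound is trivially true for a walker that starts at $\mathrm{out}$. So from any start $\Pr[X\ge p]\le4y^{2-3p}$.

The walker leaves $G_\ell$ during one reading of $\sigma_\ell$ unless $X\ge p$ in some stage. By (8) the latter event has probability at most $4Sy^{2-3p}\le\delta$. This completes the induction. Lemma 4.3(b) and (7) now show that $A$ is $30W$-fast.

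*Part 3: the constants.* For fixed $y$ and $D\to\infty$, (6) gives $\ln S=D\ln(1/\eta)+O(\ln D)$. Hence

$$\frac pD\longrightarrow\frac{\ln(28y^2)}{3\ln y}=\frac23+\frac{\ln28}{3\ln y}.$$

Choose first $y$ and then $D$ so that $p\le(\frac23+\xi)D$. These choices depend only on $\gamma_0$. By (9), statement (b) holds with

$$g=\frac{2/3+2\xi}{2/3+\xi}>1.\qquad\square$$

**Corollary 5.3.** *Consider admissible matrices with $\mathrm{nz}(A)\le30n$.*

(a) *It is NP-hard to approximate $\mathrm{opt}(A)$ within any constant factor.*

(b) *Under* (H) *there is $c>0$ such that no polynomial time algorithm approximates $\mathrm{opt}(A)$ within the factor $n^{c/\ln\ln n}$ for all large $n$.*

*Both statements remain true if the optimum is taken over any class of relaxation methods that includes the stationary nested block Gauss-Seidel methods.*

*Proof.* By (2), the optima in the two cases of Theorem 5.1 are separated by the factor $g^L/300$, for every such class. A large constant $L$ gives (a).

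For (b) take $L=\lceil s^{\zeta/2}\rceil$. Then $\ln n=O(L\ln s)$, while $n\ge2^L$ gives $\ln\ln n\ge(\zeta/3)\ln s$ for large $s$. Therefore

$$L\ge c_1\frac{\ln n}{\ln\ln n}\tag{10}$$

with a constant $c_1>0$. If $c<c_1\ln g$, an approximation within $n^{c/\ln\ln n}$ separates the two cases for large $s$. This decides 3SAT in time $s^{O(L)}=2^{O(s^\zeta)}$, contrary to (H). □

The corollary also applies to strategies that produce a method without predicting its cost. Suppose that a strategy selects its steps in polynomial total time, in advance or by inspecting residuals, and always comes within a given factor of the optimum. Running it from the error $\mathbf 1$ and counting its work approximates $\mathrm{opt}(A)$ within that factor.

## 6 Dynamic iteration with prescribed splittings

In Theorem 5.1 the difficulty lies in the choice of the ordered tree. We now show that it persists when the splittings are given and only the numbers $p_{ik}\ge1$ of iterative block Gauss-Seidel are free. Every choice of these numbers gives a convergent method [14, Theorem 7.3].

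**Theorem 6.1.** *There are constants $g>1$ and $C'$ with the following property. From a 3SAT formula of size $s\ge2$ and an integer $L\ge1$ one can construct, in time $s^{O(L)}$, a number $W'$, an admissible matrix $A$ of order $n\ge2^L$ with $\mathrm{nz}(A)\le30n$, and a partition of $A$ with diagonal blocks of order at most two, such that*

(a) *if the formula is satisfiable, there are numbers $p_{ik}\ge1$, periodic in $k$, for which one period has work at most $C'W'$ and an iteration matrix of norm at most $3/4$;*

(b) *if it is not, then $A$ is $g^LW'$-slow.*

*Consequently, statements* (a) *and* (b) *of Corollary 5.3 hold for the least work of iterative block Gauss-Seidel with a prescribed partition.*

*Proof.* Keep the pattern, the constants and the number $W$ from the proof of Theorem 5.1, and put $M=35(SN)^L$. Now let $G_0$ have three states, with entry 1, exit 3, only state 2 marked, and transition matrix

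$$\begin{bmatrix}0&1&0\\1-1/M&0&1/M\\0&0&0\end{bmatrix}.$$

Let $A=A_L$. The rows of a copy of $G_0$ have seven nonzeros in $A$, so the count leading to (4) gives $\mathrm{nz}(A)\le M$. Also $n\ge3(SN)^L$. In each copy of $G_0$ the unknowns 2 and 1, in this order, form a diagonal block. All other blocks have order one. The order of the blocks is arbitrary. Put $W'=\theta MW$.

The walk of $G_0$ visits state 2 at most $j$ times with probability at most $j/M$. Hence $G_0$ is $\theta M$-hard. Statement (b) follows from Theorem 4.2 as before.

For (a), let $h=\lceil\ln(1/\delta)\rceil$ and replace $\sigma_0$ by $(1\,2)^{hM}\,3$. From any state of $G_0$ the delay is positive with probability at most $(1-1/M)^{hM}\le\delta$. The induction in Part 2 of the proof of Theorem 5.1 therefore gives $\|R(\sigma_L)\|\le3/4$.

Regard each occurrence of $(1\,2)^{hM}$ in $\sigma_L$ as one operation on a block of order two, and each remaining letter as one operation on a block of order one. The word $\sigma_0$ consists of two operations, so the recurrence leading to (7) shows that $\sigma_L$ consists of at most $30W$.

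Devote one outer step to each operation, taking the operations from right to left. If the operation belongs to a block of order two, give that block $hM$ inner iterations in this step. Let all other $p_{ik}$ equal one. The resulting sequence of relaxations, read backwards, contains $\sigma_L$. By (3) its iteration matrix has norm at most $3/4$. Each outer step has work at most $\mathrm{nz}(A)+5hM\le6hM$. Thus (a) holds with $C'=180h/\theta$.

The last assertion follows as in the proof of Corollary 5.3. □

## 7 A sharp bound in terms of the condition number

By Corollary 3.2, ordinary sweeps come within a factor $4\kappa$ of the optimum. We show that, conditionally, the exponent of $\kappa$ cannot be lowered.

**Theorem 7.1.** *Assume the Unique Games Conjecture. Fix $0<\varepsilon<1/2$ and let $m=\lceil3/\varepsilon\rceil$. From a 3SAT formula of size $s\ge2$ and a positive multiple $L$ of $m$ one can construct, in time $s^{O(L)}$, an admissible matrix $A$ with $n\ge2^L$, $\kappa\ge2^L$ and $\mathrm{nz}(A)\le30n$, such that*

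(a) *if the formula is satisfiable, then $A$ is $n\kappa^{\varepsilon}$-fast;*

(b) *if it is not, then $A$ is $n\kappa^{1-\varepsilon}$-slow.*

We need two lemmas. The *advantage* of an ordering of a directed multigraph is the number of forward arcs minus the number of backward arcs. The graph is *balanced* if at each vertex the indegree and the outdegree are equal and positive.

**Lemma 7.2.** *Assume the Unique Games Conjecture. For each $\gamma\in(0,1)$ there is a polynomial time map from 3SAT formulas to balanced multigraphs without loops with the following property, where $N$ is the number of arcs. If the formula is satisfiable, some ordering has at most $\gamma N$ backward arcs. Otherwise every ordering has advantage at most $\gamma N$.*

*Proof.* Apply Lemma 2.3(b) with $\gamma/4$, obtaining a graph with $N'$ arcs. Let $U$ be the set of vertices whose outdegree exceeds their indegree, and let $\Delta$ be their total excess. Place $U$ before its complement, and order each of the two parts with nonnegative internal advantage, which is possible by reversal. This ordering has advantage at least $\Delta$.

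So if $\Delta>\gamma N'/2$, the formula is satisfiable, and we output a directed cycle of length $\lceil1/\gamma\rceil$. Otherwise we balance the graph by adding $\Delta$ arcs from the complement of $U$ to $U$, and delete isolated vertices. The number of backward arcs and the advantage of any ordering grow by at most $\gamma N'/2$. □

Given a balanced graph, let $c_{vw}$ be the number of arcs from $v$ to $w$ and let $d_v$ be the outdegree of $v$. We use the pattern with

$$B_{vw}=\lambda\,c_{vw}/d_v,\qquad\lambda=1-1/K.\tag{11}$$

Its site walk has transition matrix $\lambda Q$, where $Q_{(v,j),(w,k)}=c_{vw}/(d_vd_w)$. The matrix $Q$ is doubly stochastic with zero diagonal. The next lemma passes from orderings to words with arbitrary repetitions. It uses the classical energy identity for Gauss-Seidel steps, with an extra term due to the skew part of $Q$.

**Lemma 7.3.** *If every ordering has advantage at most $N/K$, then the pattern* (11) *is $(K/16,\,1/2)$-resistant.*

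*Proof.* In this proof $i$ and $j$ denote sites. For a linearly ordered set $F$ of sites put

$$\mathrm{adv}(F)=\sum_{i\text{ before }j}(Q_{ij}-Q_{ji}).$$

If $F$ consists of all sites, choose one site of each vertex uniformly and independently. The induced ordering of the vertices has expected advantage $\mathrm{adv}(F)$, so $\mathrm{adv}(F)\le N/K$. The same bound holds for every $F$. Indeed, we may order the complement of $F$ with nonnegative advantage and place it before or after $F$, whichever makes the sum of the cross terms nonnegative.

Consider a word $i_T\dots i_1$ of sites. Let $z_t$ be the vector whose $i$th component is the probability that $i_t\dots i_1$ contains the site walk started at $i$. Put $\hat A=I-\lambda Q$. By (3), $z_0=0$, $z_t\le\mathbf 1$, and $z_t$ arises from $z_{t-1}$ by adding

$$\delta_t=1/K-(\hat Az_{t-1})_{i_t}\ge0$$

to component $i_t$. Since $\hat A$ has unit diagonal and $\hat A^{\mathsf T}=\hat A+\lambda(Q-Q^{\mathsf T})$,

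$$z_t^{\mathsf T}\hat Az_t-z_{t-1}^{\mathsf T}\hat Az_{t-1}=\frac{2\delta_t}K-\delta_t^2+\lambda\delta_t\big((Q-Q^{\mathsf T})z_{t-1}\big)_{i_t}.\tag{12}$$

To sum the last term, introduce independent random times $\tau_i$. Let $\tau_i=t$ with probability $\delta_t$ for each $t$ with $i_t=i$, and $\tau_i=\infty$ with the remaining probability. Then $(z_{t-1})_j=\Pr[\tau_j<t]$, and the finite times are distinct. Let $F$ be the set of sites with finite time, ordered by decreasing time. We obtain

$$\sum_t\delta_t\big((Q-Q^{\mathsf T})z_{t-1}\big)_{i_t}=\sum_{i\ne j}(Q_{ij}-Q_{ji})\Pr[\tau_j<\tau_i<\infty]=\mathbb E\,\mathrm{adv}(F)\le\frac NK .$$

Now sum (12) over $t$. We have $z_T^{\mathsf T}\hat Az_T\ge0$ because $\|Q\|_2\le1$, and $\sum_t\delta_t=\mathbf 1^{\mathsf T}z_T\le N$. It follows that $\sum_t\delta_t^2\le3N/K$. If $T<KN/16$, the Cauchy-Schwarz inequality gives

$$(\mathbf 1^{\mathsf T}z_T)^2\le3NT/K<N^2/4 .$$

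The word therefore contains the site walk with probability $\mathbf 1^{\mathsf T}z_T/N<1/2$. □

*Proof of Theorem 7.1.* Take $\xi=\varphi=1/2$, so that (6) gives $S=\lceil8\ln4K\rceil$. Put

$$\gamma=(2SK)^{-m},\qquad r=6mK\lceil\log_2(2/\gamma)\rceil .$$

Since $S=O(\ln K)$ and $r=O(K\ln K)$ for fixed $m$, we can fix an integer $K\ge2$ such that

$$30r\le K^3,\qquad K/224\ge(10SK)^{1-\varepsilon}.\tag{13}$$

Apply Lemma 7.2 with this $\gamma$, and let $A=A_L$ for the pattern (11). The site walk has expected length exactly $K$, so the walk of $G_L$ makes on average $(SK)^L$ visits to marked states. Together with (5) this gives

$$K^L\le\kappa\le(10SK)^L.\tag{14}$$

The bounds on the size of $A$ follow from (4).

*Part 1: unsatisfiable formulas.* As $\gamma\le1/K$, Lemma 7.3 and Theorem 4.2 show that $A$ is $(KSN/32)^L$-slow. By (4), (13) and (14),

$$(KSN/32)^L\ge n\,(K/224)^L\ge n\kappa^{1-\varepsilon}.$$

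*Part 2: satisfiable formulas.* Use an ordering with at most $\gamma N$ backward arcs. Take $p_\ell=1$ for all $\ell$. Take $r_\ell=r$ if $m$ divides $\ell$, and $r_\ell=1$ otherwise.

Let $\mu_\ell$ be the expected delay in $G_\ell$ from the entry, and $\nu_\ell$ the largest expected delay from any state. Let $\mu'_\ell,\nu'_\ell$ be the same quantities for the word $\pi_1\cdots\pi_S$ in place of $\sigma_\ell$. They equal $\mu_\ell,\nu_\ell$ unless $m$ divides $\ell$.

For the word $\pi_1\cdots\pi_S$, the delay is the sum over the stages of the variables $X$ of Lemma 4.3. Suppose that the walker starts a stage at $\mathrm{in}$. Since $Q$ is doubly stochastic, each move between vertices, given that it occurs, uses a uniformly distributed arc. The expected number of descents is thus at most $K\gamma$. From any other start it is at most $K$. By Lemma 4.3(a),

$$\mu'_\ell\le SK(\gamma+\mu_{\ell-1}),\qquad\nu'_\ell\le\nu_{\ell-1}+K+SK(\gamma+\mu_{\ell-1}).\tag{15}$$

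Suppose that $m$ divides $\ell$ and $\mu_\ell\le\nu_\ell\le\gamma$, as is the case for $\ell=0$. For $j=1,\dots,m$, induction in (15) gives

$$\mu'_{\ell+j}\le SK(\gamma+\mu_{\ell+j-1})\le(2SK)^j\gamma\le1,\qquad\nu'_{\ell+j}\le\gamma+j(K+1)\le3mK .$$

By Markov's inequality, from any start, $6mK$ readings of $\pi_1\cdots\pi_S$ leave the walker in $G_{\ell+m}$ with probability at most $1/2$. One reading of $\sigma_{\ell+m}$ therefore leaves it there with probability at most $\gamma/2$. Hence $\nu_{\ell+m}\le\sum_{k\ge1}(\gamma/2)^k\le\gamma$, and the argument can be repeated up to level $L$.

Lemma 4.3(b) now applies. By (7), (4), (13) and (14), the work of an outer step is at most

$$30\,n\,r^{L/m}\le nK^{3L/m}\le n\kappa^\varepsilon.\qquad\square$$

**Corollary 7.4.** *Assume the Unique Games Conjecture and* (H). *For each $\varepsilon\in(0,1)$ there is $c>0$ such that no polynomial time algorithm approximates $\mathrm{opt}(A)$ within the factor $\kappa^{1-\varepsilon}$ on all large admissible matrices with $\mathrm{nz}(A)\le30n$ and $\kappa\ge n^{c/\ln\ln n}$.*

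*Proof.* Apply Theorem 7.1 with $\varepsilon/3$ and $L=m\lceil s^{\zeta/2}\rceil$. The bound (10) holds as before, so $\kappa\ge2^L\ge n^{c/\ln\ln n}$ with $c=c_1\ln2$. By (2) the two cases are separated by the factor $\kappa^{1-2\varepsilon/3}/10$, which exceeds $\kappa^{1-\varepsilon}$ for large $s$. Such an algorithm would thus decide 3SAT in time $2^{O(s^\zeta)}$. □

## References

1. Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. arXiv:1810.02348 (2018)
2. Castel, M.J., Migallón, V., Penadés, J.: On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning. Electron. Trans. Numer. Anal. **12**, 88–112 (2001)
3. Chazan, D., Miranker, W.: Chaotic relaxation. Linear Algebra Appl. **2**, 199–222 (1969)
4. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. **32**, 172–195 (2002)
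5. Florescu, L., Peres, Y., Rácz, M.Z.: Optimal control for diffusions on graphs. arXiv:1703.09892 (2017)
6. Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K., Zhao, H.: Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062 (2026)
7. Frommer, A., Szyld, D.B.: H-splittings and two-stage iterative methods. Numer. Math. **63**, 345–356 (1992)
8. Frommer, A., Szyld, D.B.: Asynchronous two-stage iterative methods. Numer. Math. **69**, 141–153 (1994)
9. Giladi, E., Golub, G.H., Keller, J.B.: Inner and outer iterations for the Chebyshev algorithm. SIAM J. Numer. Anal. **35**, 300–319 (1998)
10. Greenberg, A.G., Vanderbei, R.J.: Quicker convergence for iterative numerical solutions to stochastic problems: probabilistic interpretations, ordering heuristics, and parallel processing. Probab. Engrg. Inform. Sci. **4**, 493–521 (1990)
11. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. **40**, 878–914 (2011)
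12. Jiang, T., Li, M.: On the approximation of shortest common supersequences and longest common subsequences. SIAM J. Comput. **24**, 1122–1139 (1995)
13. Khot, S.: On the power of unique 2-prover 1-round games. In: Proceedings of the 34th ACM Symposium on Theory of Computing, pp. 767–775 (2002)
14. Lanzkron, P.J., Rose, D.J., Szyld, D.B.: Convergence of nested classical iterative methods for linear systems. Numer. Math. **58**, 685–702 (1991)
15. Nichols, N.K.: On the convergence of two-stage iterative processes for solving linear equations. SIAM J. Numer. Anal. **10**, 460–469 (1973)
16. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
17. Petrank, E.: The hardness of approximation: gap location. Comput. Complexity **4**, 133–157 (1994)
18. Tsitsiklis, J.N., Blondel, V.D.: The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. Math. Control Signals Systems **10**, 31–40 (1997)
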